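# Logit Coordinates and Averaging Give Short Proofs for Both Modes of Task Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Yang and Zhong base their account of task inference in transformers on two theorems. The first says that posterior-aligned hidden states can be decoded into the Bayesian prediction. The second says that accurate prediction over a high-dimensional task family forces hidden states away from the task-vector subspace. We give short, self-contained proofs of both, retaining every width bound and constant. For the first, we choose the unembedding at the outset, which reduces the construction to two explicit updates of the logits. For the second, we estimate the probability of one event in two ways, which replaces the packing and covering argument. Neither proof needs an auxiliary lemma.

## 1 Introduction

A transformer can respond to a prompt by retrieving a task from training or by learning a new task from the context. Yan, Yang and Zhong [1] connect these behaviors to the geometry of hidden states, with one main theorem for each: a *realizability theorem* for retrieval and a *packing obstruction* for task learning. We treat both and ask: *What is the least that their proofs require?*

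**Challenges: intermediate objects lengthen both proofs.** The realizability proof in [1] works in the residual stream. It uses one lemma to build a lookup network, and a second to build an unembedding and cancel the skip connection. The obstruction proof chooses a maximal separated set of latents and bounds its size from below by covering. It then transfers the separation to the task subspace, bounds the size from above by packing, and extracts the distance bound by contradiction.

**Working directly with logits and probabilities.** These intermediate objects can be dropped. Our contributions are as follows.

1. **Realizability takes two updates of the logits.** In suitable coordinates the logits move from the current token to the Bayesian prediction, and then to its approximate logarithm. A variant needs only one, wider, block and allows zero transition probabilities (Sec. 3.1).
2. **The obstruction takes one application of Fubini's theorem.** We obtain a single inequality with a free radius. All the bounds in [1] follow by choosing that radius (Sec. 3.2).

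## 2 Related work

**Task vectors and Bayesian inference.** Hendel et al. [2] identified task vectors in language models, and Xie et al. [3] developed the Bayesian view of in-context learning. The two theorems considered here are due to [1], and we know of no other proofs of them.

**Explicit transformer constructions.** Switching off a ReLU with a Boolean input is a standard device; see Pérez et al. [4] and the survey [5, Sec. 4.9]. That survey also treats piecewise-linear functions and the cancellation of skip connections. Our two-block proof keeps the gates, the logarithmic spline and the softmax estimate of [1]. The saving comes from the choice of coordinates. Our one-block variant instead places the gate inside the spline.

**Lower bounds by volume.** Petrova and Wojtaszczyk [6, Sec. 4] bound the accuracy of low-dimensional Lipschitz decoders through metric entropy, in the same spirit as [1]. Duchi and Wainwright [7] avoid packing sets in minimax theory by using a uniform parameter and a volume ratio. Averaging over the center of a ball is classical, as in the Elias–Bassalygo bound [8]. We apply that idea to the task subspace, keeping from [1] the local linearization and the orthogonal projection. No result from these works is used in our proofs.

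## 3 Direct arguments for the two inference modes

This section gives the statements informally. Appendix A contains the formal statements and complete proofs. We write $[u]_+=\max\{u,0\}$, let $e_a$ denote a standard basis vector, and apply scalar functions to vectors coordinatewise. Unmarked norms are Euclidean.

### 3.1 Task retrieval: two updates of the logits

Consider $K$ training tasks and a vocabulary $[V]$. Let $p_{k,a}\in\mathbb R^V$ be the next-token distribution for task $k$ after token $a$. Given the context $s_{\le t}$, let $\boldsymbol\alpha_t$ be the posterior over tasks. The Bayesian prediction is
$$
q_{t+1}=\sum_{k=1}^K\alpha_{t,k}\,p_{k,s_t}.
$$
The hidden state $h_t\in\mathbb R^d$ is *posterior-aligned* if
$$
h_t=\mu_t+\sum_{k=1}^K\alpha_{t,k}\theta_k+\nu_{s_t},\tag{1}
$$
where $\mu_t$ is a positional mean, the $\theta_k$ are task vectors, and the $\nu_a$ encode tokens.

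**Theorem 1** (Informal; Bayesian realizability [1]). *If (1) holds and its components are linearly independent, then two appended blocks and an unembedding can output $q_{t+1}$ to any prescribed accuracy.*

The proof, in Sec. A.1, uses the coefficients of $\nu_1,\dots,\nu_V$ as the logits. They start at $e_{s_t}$, and the two blocks perform
$$
e_{s_t}\ \longmapsto\ q_{t+1}\ \longmapsto\ \log q_{t+1}+\text{small error}.
$$

### 3.2 Task learning: one probability, estimated twice

Fix a token $a_\star$ and let the latent $z$ vary continuously. Write $p(z)$ for the true next-token distribution and $\mu_\star(z)$ for the limiting mean hidden state. The affine task subspace is
$$
\mathcal S=\nu_{a_\star}+\operatorname{span}(\theta_2-\theta_1,\dots,\theta_K-\theta_1).
$$
Let $k_\star=\dim\mathcal S$, and let $d_0$ be the rank of $\nabla p$ at a base point $z_0$.

**Theorem 2** (Informal; distance from the task subspace [1]). *Suppose that, near $z_0$, the states $\mu_\star(z)$ are bounded and an $L$-Lipschitz decoder recovers $p(z)$ from them within $\delta$. Then, for local constants $c,C>0$,*
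$$
\sup_z\operatorname{dist}(\mu_\star(z),\mathcal S)\ \ge\ \frac{c-\delta}{L}-\frac{C}{2^{d_0/k_\star}-1}.
$$

The proof, in Sec. A.2, draws a random latent and an independent random point of $\mathcal S$. It asks whether the point lies near the projected hidden state. Fixing the latent bounds this probability from below by a $k_\star$-dimensional volume ratio. Fixing the point bounds it from above by a $d_0$-dimensional one.

## 4 Limitations and Future Work

We keep the scope of [1]. The realizability theorem assumes exact alignment and no LayerNorm, and it says nothing about training. The obstruction bounds a distance, so it does not explain the near-orthogonality observed in [1]. Our one-block variant uses more hidden units at high accuracy, and we have not determined how many are necessary.

## Appendix A. Formal Statements and Proofs

**Organization of the appendix.**

- Sec. A.1 proves the formal realizability theorem of [1, Sec. B.2], followed by the one-block variant.
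- Sec. A.2 proves all three parts of the packing obstruction of [1, Sec. B.4], followed by its corollary.

### A.1 Proof of Theorem 1

The transformer has no LayerNorm. An *MLP* is a ReLU network with biases and one hidden layer, and its *width* is the number of hidden units. We set the attention output of each appended block to zero, so the block acts by $h\mapsto h+\mathrm{MLP}(h)$.

**The width $m_{\log}$.** Given $\delta>0$ and $p_{\min}\in(0,1/V)$, fix $\eta>0$ with $e^{2\eta}-1<\delta$. Let $G:\mathbb R^V\to\mathbb R^V$ be any MLP such that
$$
\|G(q)-\log q\|_\infty<\eta
$$
for all probability vectors $q$ with entries at least $p_{\min}$. As in [1], $m_{\log}$ denotes its width.

Such a $G$ exists. Interpolate $\log$ linearly on a sufficiently fine grid $p_{\min}=u_1<\dots<u_{m+1}=1$. The interpolant has the form $\log u_1+\sum_{j\le m}c_j[u-u_j]_+$, and we apply it to each coordinate.

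**Theorem 3** (Formal version of Theorem 1). *Fix a layer and a set $\mathcal I$ of positions. Assume:*

- *(i) Equation (1) holds for every $t\in\mathcal I$.*
- *(ii) The span of $\{\mu_t:t\in\mathcal I\}$ meets the span of the $\theta_k$ and $\nu_a$ only at $0$.*
- *(iii) The vectors $\theta_1,\dots,\theta_K,\nu_1,\dots,\nu_V$ are linearly independent.*
- *(iv) Every entry of every $p_{k,a}$ is at least $p_{\min}$.*

*Then for each $\delta>0$ there are an unembedding and two appended blocks, independent of $t$, whose softmax output satisfies $\|\hat p_{t+1}-q_{t+1}\|_\infty<\delta$ for all $t\in\mathcal I$. The MLP widths are $KV$ and $m_{\log}+V$.*

The second width in [1] is $m_{\log}+2V$, so adding $V$ unused units gives that statement exactly.

*Proof.* **Step 1: Choose coordinates.** By (ii) and (iii), there is a linear map $h\mapsto(Ah,Wh)\in\mathbb R^K\times\mathbb R^V$ with
$$
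\theta_k\mapsto(e_k,0),\qquad \nu_a\mapsto(0,e_a),\qquad \mu_t\mapsto(0,0).
$$
By (i), it sends $h_t$ to $(\boldsymbol\alpha_t,e_{s_t})$. Take $W$ as the unembedding, so the second component is the logit vector.

If $f:\mathbb R^K\times\mathbb R^V\to\mathbb R^V$ is an MLP, then $h\mapsto\sum_b f(Ah,Wh)_b\,\nu_b$ is an MLP of the same width. Its block acts on the coordinates by
$$
(\boldsymbol\alpha,x)\longmapsto(\boldsymbol\alpha,\ x+f(\boldsymbol\alpha,x)).\tag{2}
$$

**Step 2: Update the logits twice.** Apply (2) first with $f_1$ and then with $f_2$, where
$$
f_1(\boldsymbol\alpha,x)=\sum_{k,a}[\alpha_k+x_a-1]_+\,(p_{k,a}-e_a),
\qquad
f_2(\boldsymbol\alpha,x)=G(x)-[x]_+ .
$$
These have widths $KV$ and $m_{\log}+V$. Write $q=q_{t+1}$. At $(\boldsymbol\alpha_t,e_{s_t})$, the bracket in $f_1$ equals $\alpha_{t,k}$ if $a=s_t$, and $0$ otherwise. Hence $f_1=q-e_{s_t}$, and the logits become $q$. Since $q\ge0$, the second update makes them $G(q)$.

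By (iv), each $e^{G(q)_b}$ is within a factor $e^{\eta}$ of $q_b$, so their sum is within a factor $e^\eta$ of $1$. Thus $\operatorname{softmax}(G(q))_b$ is within a factor $e^{2\eta}$ of $q_b\le1$. The error is at most $e^{2\eta}-1<\delta$. ∎

**Remark 1** (One block suffices when the width is unrestricted). Assume only (i)–(iii), and fix $\gamma,\eta>0$. Linear interpolation gives a scalar MLP $g$ that is constant on $(-\infty,0]$ and within $\eta$ of $\log(u+\gamma)$ on $[0,1]$. Apply (2) once, with
$$
f(\boldsymbol\alpha,x)=\sum_a g\Big(\sum_k\alpha_kp_{k,a}+(x_a-1)\mathbf 1\Big)-[x]_+ .
$$
For $a\ne s_t$, every argument of $g$ is nonpositive. The logits therefore become $g(q)+(V-1)g(0)\mathbf 1$, and softmax ignores the second term. By the estimate above, the output is within $e^{2\eta}-1$ of $(q+\gamma\mathbf 1)/(1+V\gamma)$ in $\ell_\infty$. That vector is within $V\gamma$ of $q$, so small $\gamma$ and $\eta$ give any desired accuracy.

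### A.2 Proof of Theorem 2

**Setup.** Let $\mathcal Z$ be a subset of a Euclidean space containing a ball $B(z_0,r_0)$, and let $p:\mathcal Z\to\mathbb R^V$ be $C^1$ near $z_0$. Suppose $J_0=\nabla p(z_0)$ has rank $d_0\ge1$ and smallest nonzero singular value $\sigma_0$. Put
$$
\mathcal E=(\ker J_0)^\perp,\qquad \alpha=\sigma_0/2 .
$$
The scalar $\alpha$ follows the notation of [1] and is unrelated to the posterior. Let $\mathcal S\subseteq\mathbb R^d$ be an affine subspace of dimension $k_\star\ge1$.

On a neighborhood $\mathcal U\subseteq\mathcal Z$ of $z_0$, suppose the states $\mu_\star(z)\in\mathbb R^d$ and predictions $\hat p(z)\in\mathbb R^V$ satisfy
$$
\begin{aligned}
\|\mu_\star(z)-\mu_\star(z')\|&\le M,\\
\|\hat p(z)-\hat p(z')\|&\le L\,\|\mu_\star(z)-\mu_\star(z')\|,\\
\|\hat p(z)-p(z)\|&\le\delta,
\end{aligned}\tag{3}
$$
where $M<\infty$, $L>0$ and $\delta\ge0$. Set $\varepsilon=\sup_{z\in\mathcal U}\operatorname{dist}(\mu_\star(z),\mathcal S)$, which is finite by (3). The map $\mu_\star$ need not be continuous or measurable.

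**Theorem 4** (Packing obstruction). *There is $r\in(0,r_0]$ such that the $d_0$-dimensional ball $U_{\mathcal E}=(z_0+\mathcal E)\cap B(z_0,r)$ lies in $\mathcal U$ and the following hold. In (b) and (c), $\rho\in(0,r)$ is arbitrary and $\lambda=(\alpha\rho-2\delta)/L$.*

*(a) For all $z,z'\in U_{\mathcal E}$, we have $\|p(z)-p(z')\|\ge\alpha\|z-z'\|$.*

*(b) If $\lambda>2\varepsilon$, then*
$$
\Big(\frac r\rho\Big)^{d_0}\le\Big(1+\frac{2M}{\sqrt{\lambda^2-4\varepsilon^2}}\Big)^{k_\star}.
$$

*(c) If $\lambda>0$, then*
$$
\varepsilon\ge\frac12\bigg[\lambda^2-\Big(\frac{2M}{(r/\rho)^{d_0/k_\star}-1}\Big)^2\bigg]_+^{1/2}.
$$

*Proof.* **Step 1: Linearize.** Choose $r\le r_0$ so that $B(z_0,r)\subseteq\mathcal U$ and $\|\nabla p-J_0\|_{\mathrm{op}}\le\alpha$ on this ball. Then $z\mapsto p(z)-J_0z$ is $\alpha$-Lipschitz there, while $\|J_0v\|\ge2\alpha\|v\|$ for $v\in\mathcal E$. This gives (a). Combining (a) with (3),
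$$
\alpha\|z-z'\|\le2\delta+L\|\mu_\star(z)-\mu_\star(z')\|\qquad(z,z'\in U_{\mathcal E}).\tag{4}
$$

**Step 2: Estimate one probability in two ways.** Let $y(z)$ be the orthogonal projection of $\mu_\star(z)$ onto $\mathcal S$. Fix $\tau>0$ and put
$$
R=\frac{2\delta+2L\sqrt{\tau^2+\varepsilon^2}}{\alpha}.
$$
Call $(z,w)\in U_{\mathcal E}\times\mathcal S$ a *hit* if $\|w-y(z)\|\le\tau$. For a hit, Pythagoras gives $\|w-\mu_\star(z)\|\le\sqrt{\tau^2+\varepsilon^2}$. By (4), any two hits $(z,w)$ and $(z',w')$ therefore satisfy
$$
\|z-z'\|\le R+(L/\alpha)\|w-w'\|.\tag{5}
$$
Let $\Gamma$ be the closure of the set of hits. It is measurable, and (5) persists on it.

Draw $z$ uniformly from $U_{\mathcal E}$. Independently, draw $w$ uniformly from the closed ball $Q\subset\mathcal S$ with center $y(z_0)$ and radius $M+\tau$. Consider the probability that $(z,w)\in\Gamma$.

- *With $z$ fixed*, it is at least $(\tau/(M+\tau))^{k_\star}$. Indeed, $\|y(z)-y(z_0)\|\le M$, so $Q$ contains the whole $\tau$-ball of $\mathcal S$ around $y(z)$.
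- *With $w$ fixed*, it is at most $(R/r)^{d_0}$. Indeed, by (5), the set $\{z:(z,w)\in\Gamma\}$ is empty or lies in the $R$-ball around any one of its points.

Fubini's theorem now gives
$$
\boxed{\ \Big(\frac{\tau}{M+\tau}\Big)^{k_\star}\le\Big(\frac Rr\Big)^{d_0}\ }\tag{6}
$$

**Step 3: Choose the radius.** For (b), take $\tau=\frac12\sqrt{\lambda^2-4\varepsilon^2}$. Then $R=\rho$, and taking reciprocals in (6) gives the claim.

For (c), put $\tau_\rho=M/((r/\rho)^{d_0/k_\star}-1)$. When $\tau>\tau_\rho$, the left side of (6) is at least $(\rho/r)^{d_0}$, so $R\ge\rho$. Letting $\tau\downarrow\tau_\rho$ yields
$$
\lambda\le2\sqrt{\tau_\rho^2+\varepsilon^2}.\tag{7}
$$
If $\lambda>0$, squaring gives (c). ∎

**Corollary 1** (Formal version of Theorem 2). *With $c=\alpha r/4$ and $C=M$,*
$$
\varepsilon\ge\frac{c-\delta}{L}-\frac{C}{2^{d_0/k_\star}-1}.
$$

*Proof.* Inequality (7) holds for either sign of $\lambda$ and implies $\varepsilon\ge\lambda/2-\tau_\rho$. Take $\rho=r/2$. ∎
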